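# Natural Termination Gradients Take Wowzer-Type Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural option critic (Tiwari and Thomas 2019) learns when options should terminate by preconditioning the termination gradient with a Fisher information matrix over state-option transition paths. For flat softmax policies, Fisher preconditioning gives dimension-free polynomial convergence. We study exact gradients and tabular sigmoid terminations, and ask: **1)** how many natural gradient steps are needed to learn the terminations, **2)** does normalizing the steps help, and **3)** which feature of the matrix determines the answers? For effective horizon $H$ and accuracy $\epsilon$, the worst-case number of steps is $\mathrm{wow}(\Theta(H\ln(1/\epsilon)))$, where $\mathrm{wow}$ is the iterated tower function. The vanilla gradient needs at most exponentially many. Normalized steps converge to suboptimal terminations in *every* problem in which terminations matter. Both effects come from one scalar factor, which cancels when the policy over options is included in the Fisher information matrix.

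## 1 Introduction

An option is a policy together with a rule for stopping it (Sutton, Precup, and Singh 1999). The option-critic architecture (Bacon, Harb, and Precup 2017) learns both by gradient ascent, and Tiwari and Thomas (2019) derived natural gradients for both. Their matrix for the intra-option policies has the form found by Kakade (2001). Their matrix for the terminations does not. Its paths record which option is active, so an option that terminates and is selected again looks the same as one that continued.

Natural gradients are used because they remove plateaus. In this paper we ask how long the plateaus of the natural *termination* gradient can last. To our knowledge this has not been studied.

We find that they can last far longer than those of the vanilla gradient. Simulating one step of value iteration can increase the elapsed time from $T$ to a tower of exponentials whose height is proportional to $T$. This can happen again at every step. Our main contribution is a pair of matching bounds that make this precise. We also determine exactly when normalized steps succeed, and we identify a simple repair.

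## 2 Preliminaries and Notation

We consider a finite Markov decision process (MDP) with nonterminal states $\mathcal S$, discount $\gamma\in(0,1)$ and effective horizon $H=1/(1-\gamma)$. Rewards are nonnegative and scaled so that every expected discounted return lies in $[0,1]$. The *tower* and *wowzer* functions are defined by $\mathrm{tow}(0)=\mathrm{wow}(0)=1$ and
$$\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)},\qquad \mathrm{wow}(n+1)=\mathrm{tow}(\mathrm{wow}(n)).$$
Thus $\mathrm{wow}(4)$ is a tower of $65536$ twos. We write $\log^{**}x$ for the least $n$ with $\mathrm{wow}(n)\ge x$.

### Option Critic Framework

There is a finite set $\mathcal O$ of at least two options. As in the two-state experiment of Tiwari and Thomas, we isolate the terminations by holding the intra-option policies fixed. One step of option $o$ in state $s$ has expected reward $r(s,o)$ and leads to $s'\in\mathcal S$ with probability $P(s,o,s')$. Any remaining probability ends the episode.

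On arrival in $s$, option $o$ terminates with probability $\beta(s,o)=\sigma(\vartheta(s,o))$, where $\sigma$ is the sigmoid. We call $\vartheta(s,o)$ a *logit*. After termination, an option is drawn from the policy over options $\pi(s,\cdot)$. The option value, state value, value upon arrival and advantage are
$$q(s,o)=r(s,o)+\gamma\sum_{s'}P(s,o,s')u(s',o),\qquad v(s)=\sum_o\pi(s,o)q(s,o),$$
$$u=(1-\beta)q+\beta v,\qquad a=q-v.$$

A subscript $k$ denotes the iteration. We start from $\vartheta_0=0$ and uniform $\pi_0$. Fix an exploration rate $\xi\in(0,1]$, and let $\Pi$ be the set of distributions giving each option probability at least $\xi/|\mathcal O|$. The policy over options is $\xi$-greedy: $\pi_{k+1}(s,\cdot)$ maximizes $p\cdot q_k(s,\cdot)$ over $p\in\Pi$, with ties broken by option index. The case $\xi=1$ is a fixed uniform policy.

For any vector $u$, compute $q$ as above and put
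$$(\mathcal Bu)(s,o)=\max\Big\{q(s,o),\ \max_{p\in\Pi}p\cdot q(s,\cdot)\Big\}.$$
This is a monotone $\gamma$-contraction. Its fixed point $u^*$ is the best value attainable with terminations in $[0,1]$ and a policy over options in $\Pi$. We write $q^*,v^*,a^*$ for the associated quantities, and define
$$\mathrm{err}_k=\|u^*-u_k\|_\infty .$$

### Natural Termination Gradient

The objective is $\rho=(1-\gamma)\sum d_0(s,o)u(s,o)$ for a start distribution $d_0>0$. Let $\mu$ be $1-\gamma$ times the discounted weighting of arrival pairs. Then $\underline\mu\le\mu\le1$, where $\underline\mu=(1-\gamma)\min d_0$. The termination gradient theorem (Bacon, Harb, and Precup 2017) states that
$$\nabla_\vartheta\rho=-\sum_{s,o}\mu\,a\,\nabla_\vartheta\beta.\tag{1}$$
The matrix of Tiwari and Thomas (2019, Theorem 2) is
$$G_\vartheta=-\sum_{s,o}\mu\,\nabla_\vartheta\ln\beta\,\big(\nabla_\vartheta\ln(1-\beta+\beta\pi)\big)^{\!\top}.\tag{2}$$
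We use the same $\mu$ in (1) and (2), as their compatible function approximation does.

For tabular sigmoids, $G_\vartheta$ is diagonal with entries $\mu(1-\pi)\beta(1-\beta)^2/(1-\beta+\beta\pi)$. The gradient has entries $-\mu\beta(1-\beta)a$. Natural gradient ascent is therefore, coordinate by coordinate,
$$\vartheta_{k+1}=\vartheta_k+\alpha_kd_k,\qquad d_k=(1+\pi_ke^{\vartheta_k})\,\Delta_k,\qquad \Delta_k=\frac{-a_k}{1-\pi_k}.\tag{3}$$
Here $\Delta(s,o)$ is the expected gain from switching to an option other than $o$, so $|a|\le|\Delta|\le1$.

The factor $1+\pi e^\vartheta$ has a geometric meaning. The probability of a visible switch is $\beta(1-\pi)$, which stays below one as $\beta\to1$. So $\beta=1$ is an ordinary point of the path model, but the sigmoid places it at infinity.

### Convergence Of Policy Gradient Methods

Tabular softmax natural policy gradient needs $O(H^2/\epsilon)$ iterations for rewards in $[0,1]$, whatever the number of states (Agarwal et al. 2021). The strongest published lower bound that we know for a policy gradient method is due to Li et al. (2021). They show that vanilla softmax policy gradient can need $|\mathcal S|^{2^{\Omega(H)}}$ iterations. We borrow their idea of a chain in which threshold states pass a delay from one stage to the next. Their delays come from small gradients, whereas ours come from overshooting.

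Müller and Montúfar (2022) note that parameters can blow up under natural gradients for geometries that are not of Legendre type. Liu and Jing (2026) study the termination rule obtained by replacing $v$ with $\max_o q$, and show that it can block exploration. We use the true advantage, and exploration plays no part in our results.

## 3 Iteration Complexity Over State-Option Transition Path Manifold

We call a learning rate schedule *admissible* if it is fixed in advance and, for some $\alpha\in(0,1]$,
$$\frac{\alpha}{k+1}\le\alpha_k\le\alpha\qquad\text{for all }k\ge0.$$
This covers constant rates and the usual polynomially decaying rates. The scale $\alpha$ may be arbitrarily small and may depend on $H$, $|\mathcal S|$ and $\epsilon$.

### Upper Bound For The Natural Termination Gradient

Theorem 1 shows that the iteration improves every value and converges globally, at a rate independent of the numbers of states and options.

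**Theorem 1 (Wowzer Upper Bound).** *For every MDP and admissible schedule, the values $u_k$ generated by (3) are nondecreasing. For $\epsilon\in(0,1)$, we have $\mathrm{err}_k\le\epsilon$ whenever*
$$k\ge\mathrm{wow}\Big(2\big\lceil H\ln(2/\epsilon)\big\rceil+\log^{**}\frac{2H}{\alpha\epsilon}\Big).$$

*Proof.* See the appendix. ∎

### Lower Bound For The Natural Termination Gradient

Theorem 2 shows that this bound has the right form.

**Theorem 2 (Wowzer Lower Bound).** *There is an absolute constant $C$ with the following property. For $\xi\in(0,1]$, $H\ge C\xi^{-6}$ and $n\ge1$, there is a random MDP with $2n+1$ nonterminal states, two actions and two options such that, for each admissible schedule, with probability at least $1-48/H$,*
$$\mathrm{err}_k\ge\frac{\xi}{16}\,e^{-15(n-1)/H}\qquad\text{for all }k\le\mathrm{wow}(n).$$

*Proof.* See the appendix. ∎

Take $n=\lfloor (H/15)\ln(\xi/(16\epsilon))\rfloor$. For fixed $\alpha$ and $\xi$, all $H\ge C\xi^{-6}$ and all $\epsilon\le\xi/32$, the two theorems show that the worst-case number of iterations is
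$$\mathrm{wow}\big(\Theta(H\ln(1/\epsilon))\big).$$
In particular, an MDP with $O(H)$ states can keep the error above a constant for $\mathrm{wow}(\Omega(H))$ iterations. Its law does not depend on the schedule, so the rewards are not tuned to the learning rate.

**MDP Setup:** Option $i\in\{1,2\}$ always takes action $i$. The states are $s_0$ and, for $1\le j\le n$, a *threshold state* $m_j$ and a *trap state* $s_j$. Put
$$\delta_1=\tfrac1{14},\qquad \delta_j=\tfrac2H\ \ (j\ge2),\qquad g_0=\tfrac\xi8,\qquad g_j=(1-7\delta_j)g_{j-1}.$$

| State | Action | Reward | Next state (probability) |
|---|---|---|---|
| $s_0$ | 1 | $1/H$ | $s_0$ (1) |
| $s_0$ | 2 | $0$ | $s_0$ (1) |
| $m_j$ | 1 | $0$ | $s_{j-1}$ (1) |
| $m_j$ | 2 | $\delta_jc_j$ | $m_j$ ($(1-\delta_j)/\gamma$) |
| $s_j$ | 1 | $\gamma\delta_j(1-\delta_j)c_j$ | $s_j$ ($(1-\delta_j)/\gamma$), $s_{j-1}$ ($\gamma\delta_j^2$) |
| $s_j$ | 2 | $0$ | $m_j$ (1) |

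The thresholds are defined in order by
$$c_j=\gamma\big(u^*(s_{j-1},1)-(1-U_j\delta_j)g_{j-1}\big),$$
where the $U_j$ are independent and uniform on $[1,2]$.

The mechanism is as follows. Suppose the value of $s_{j-1}$ stays low for $T$ steps. For most of that time, terminating option 1 in $s_j$ looks slightly better than continuing. Its logit $x$ then follows a recursion like $x\leftarrow x+he^x$ and grows to a tower of height $\Omega(T)$.

When the discounted value of $s_{j-1}$ crosses $c_j$, the advantage changes sign. A single step then makes $x$ negative and even larger in magnitude. Termination is in fact optimal, but a negative logit recovers at bounded speed. So the value of $s_j$ stays low for $\mathrm{tow}(\Omega(T))$ steps.

## 4 Normalized Updates Over State-Option Transition Path Manifold

Algorithm 1 of Tiwari and Thomas divides its update by the Euclidean norm. With exact gradients this is (3) with $\alpha_k=\alpha/\|d_k\|_2$, where we take $\alpha_k=0$ if $d_k=0$. Normalization prevents overshooting. However, the diverging logits then use up almost the whole step. Theorem 3 shows that this defeats every scalar rule with bounded steps, including clipping by norm.

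**Theorem 3 (Bounded Steps).** *Run (3) with any rates $\alpha_k\ge0$, possibly adaptive, such that $\sup_k\|\vartheta_{k+1}-\vartheta_k\|_\infty<\infty$.*

1. *If $q^*(s,\cdot)$ is constant for every $s$, then all termination functions are optimal.*
2. *Otherwise $\sum_k\alpha_k<\infty$, every $\beta_k(s,o)$ stays bounded away from zero, and $\inf_k\mathrm{err}_k>0$.*
3. *If $H\ge22\ln(1+2/\xi)$, there is an MDP with two nonterminal states on which the normalized update has $\mathrm{err}_k\ge\xi/8$ for all $k$ and all $\alpha\le1$.*

*Proof.* See the appendix. ∎

## 5 Joint Fisher Information Matrix Of Terminations And Policy Over Options

The matrix (2) treats $\pi$ as a constant. Suppose instead that $\pi(s,\cdot)$ is the softmax of parameters $\omega(s,\cdot)$. On the same paths, the option transition kernel and the joint matrix are
$$\kappa(o'|s,o)=(1-\beta(s,o))\mathbf 1_{o'=o}+\beta(s,o)\pi(s,o'),$$
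$$G_{\vartheta,\omega}=\sum_{s,o,o'}\mu\,\kappa\,\nabla\ln\kappa\,(\nabla\ln\kappa)^\top .$$
The $\vartheta$ block of this matrix is (2). Theorem 4 shows that the other blocks cancel the factor $(1+\pi e^\vartheta)/(1-\pi)$ exactly.

**Theorem 4 (Joint Natural Gradient).** *The direction $(z_\vartheta,z_\omega)=(-a,a)$ solves $G_{\vartheta,\omega}z=\nabla_{\vartheta,\omega}\rho$. If $|\mathcal O|\ge3$, every solution has $z_\vartheta=-a$.*

*Proof.* See the appendix. ∎

The direction $-a$ also results from recording termination events in the path, since the Fisher entries are then $\mu\beta(1-\beta)$. Ay (2020) studies in general when natural gradients with and without hidden variables agree.

For comparison, we bound the two alternatives to (3) in our setting. Part 1 adapts the experts argument of Even-Dar, Kakade, and Mansour (2009) and Agarwal et al. (2021).

**Proposition 1 (Other Directions).** *Let $\alpha\in(0,1]$ and $\epsilon\in(0,1)$, and let $\pi_k$ be $\xi$-greedy as before.*

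1. *The update $\vartheta_{k+1}=\vartheta_k-\alpha a_k$ has $\mathrm{err}_k\le H(2+\alpha^{-1}\ln2)/k$.*
2. *The vanilla update $\vartheta_{k+1}=\vartheta_k+\alpha\nabla_\vartheta\rho$ has $\mathrm{err}_k\le\epsilon$ for all $k\ge\lceil28H/(\alpha\underline\mu\epsilon)\rceil^{\lceil H\ln(2/\epsilon)\rceil+1}$.*

*Proof.* See the appendix. ∎

On the MDPs of Theorem 2, with uniform $d_0$ and constant $\alpha$, $\xi$ and $\epsilon\le\xi/32$, we obtain:

| Direction | Iterations |
|---|---|
| Termination component of the joint natural gradient | $O(H)$ |
| Vanilla gradient | $\exp(O(H\ln H))$ |
| Natural gradient with matrix (2) | $\mathrm{wow}(\Theta(H))$ |

## 6 Discussion

We have determined the worst-case complexity of the natural termination gradient, up to a constant factor inside the wowzer function. The method is monotone, globally convergent and dimension-free, yet no elementary function bounds its running time. Bounding the *steps* by a scalar rule destroys convergence. Bounding the *logits* works: if they are clipped to $[-B,B]$ with $B=\ln(2H/\epsilon)$, Lemma 2 gives $O(H^2B^2/(\alpha\epsilon))$ iterations at constant rate $\alpha$.

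Our results assume exact gradients, exact arithmetic, tabular terminations and fixed intra-option policies. The sampled algorithm of Tiwari and Thomas resets its estimates and uses $\nabla\ln\beta\,(\nabla\ln\beta)^\top$ in place of the summand in (2). We therefore make no claim about their experiments.

The constant in Theorem 2 is large and unoptimized: the proof uses $C=10^{17}$. It is needed only to create the first delay from $\vartheta_0=0$. A remark in the appendix extends the lower bound to every $\gamma\ge27/28$ by changing the first state and one initial logit. We do not treat adaptive rules with unbounded steps.

## Appendix

### Improvement Lemmas

Call an update *sign-correct* if every logit either stays fixed or moves in the direction of $-a_k$. All updates in this paper are sign-correct. Lemma 1 is the usual policy improvement argument, in the spirit of the interruption theorem of Sutton, Precup, and Singh (1999). Lemmas 1–3 hold for any $\vartheta_0$.

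**Lemma 1.** *Under sign-correct updates, $u_k,q_k,v_k$ are nondecreasing and bounded above by $u^*,q^*,v^*$. Moreover $v_j(s)\ge\max_{p\in\Pi}p\cdot q_k(s,\cdot)$ for $j>k$.*

*Proof.* We have $\pi_{k+1}\cdot q_k\ge v_k$ and $(\beta_{k+1}-\beta_k)a_k\le0$. Hence
$$(1-\beta_{k+1})q_k+\beta_{k+1}\,\pi_{k+1}\cdot q_k\ \ge\ q_k-\beta_{k+1}a_k\ \ge\ u_k.$$
The left side is the evaluation operator of iterate $k+1$ applied to $u_k$. Iterating this monotone contraction gives $u_{k+1}\ge u_k$, and so $q_{k+1}\ge q_k$. Then $v_{k+1}\ge\pi_{k+1}\cdot q_k=\max_p p\cdot q_k\ge v_k$. The upper bounds hold because $\mathcal B$ dominates every evaluation operator. ∎

**Lemma 2.** *Let the updates be sign-correct, $\nu\in(0,1)$ and $k'>k$. Then either $\mathrm{err}_{k'}\le\gamma\,\mathrm{err}_k+\nu$, or there are a pair $(s,o)$ and a sign $\chi\in\{\pm1\}$ such that*
$$-\chi a_j(s,o)>\nu\quad\text{and}\quad\chi\vartheta_j(s,o)<\ln(1/\nu)\qquad\text{for all }k<j\le k'.\tag{4}$$

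*Proof.* If $u_{k'}\ge\mathcal Bu_k-\nu$, the first alternative holds by contraction. Otherwise, by monotonicity, some pair has $u_j<\mathcal Bu_k-\nu$ for all $k<j\le k'$.

If the maximum defining $\mathcal Bu_k$ at this pair equals $q_k$, then $\beta_ja_j=q_j-u_j>\nu$. Thus $a_j>\nu$ and $e^{\vartheta_j}>\beta_j>\nu$, which is (4) with $\chi=-1$. Otherwise Lemma 1 gives $(1-\beta_j)(-a_j)=v_j-u_j>\nu$, and (4) follows with $\chi=1$. ∎

For an accuracy $\epsilon$ we use $\nu=\epsilon/(2H)$ and $J=\lceil H\ln(2/\epsilon)\rceil$. After $J$ successive instances of the first alternative, the error is at most $\gamma^J+H\nu\le\epsilon$.

**Lemma 3.** *Under (3) with $\alpha_k\ge0$ and $\sum_k\alpha_k=\infty$, we have $u_k\to u^*$.*

*Proof.* Fix $k$ and $\nu$. Under (4), $\chi\vartheta_j$ gains at least $\alpha_j\nu$ per step while staying below $\ln(1/\nu)$. This is impossible for large $k'$. Hence $\lim_j\mathrm{err}_j\le\gamma\,\mathrm{err}_k+\nu$. Let $k\to\infty$ and $\nu\to0$. ∎

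We will often use the following consequence of (3), valid in each coordinate:
$$\vartheta_k\le0\quad\Longrightarrow\quad|\vartheta_{k+1}-\vartheta_k|\le2\alpha_k|\Delta_k|\le2\alpha_k.\tag{5}$$

### Proof Of Wowzer Upper Bound

Monotonicity is Lemma 1. Let $M_k=\|\vartheta_k\|_\infty$. Then $M_0=0$, $M_1\le2$ and $M_{k+1}\le M_k+1+e^{M_k}$. Since $x+1+e^x\le2^{2^x}$ for $x\ge4$, induction gives $M_k\le\mathrm{tow}(2k)$.

Let $k\ge\max\{3,1/(\alpha\nu)\}$ and $\tau=\mathrm{tow}(2k+2)$. If (4) holds, then
$$\alpha\nu\ln\frac{k'+1}{k+2}\le\nu\sum_{j=k+1}^{k'-1}\alpha_j<\tau+\ln(1/\nu).$$
It follows that
$$k'<(k+2)e^{k(\tau+k)}\le e^{3\tau^2}\le\mathrm{tow}(2k+4)\le\mathrm{tow}(\mathrm{tow}(k)).$$
So the first alternative of Lemma 2 holds for $k'=\mathrm{tow}(\mathrm{tow}(k))$.

Start at $k=\mathrm{wow}(\ell)$ with $\ell=\log^{**}(1/(\alpha\nu))$. This is at least 3 because $1/(\alpha\nu)>2$. After $J$ repetitions, the error at iteration $\mathrm{wow}(\ell+2J)$ is at most $\epsilon$. ∎

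### Proof Of Wowzer Lower Bound

Define the *clock* $t_k=\sum_{i<k}\alpha_i/\alpha$. It satisfies
$$\ln(k+1)\le t_k\le k,\qquad t_{k+1}-t_k\le1.$$
A state $s$ is *$(g,T)$-late* if $u_k(s,1)\le u^*(s,1)-g$ whenever $t_k\le T$.

**The construction is valid.** We have $u^*(s_0,1)=1\ge g_0$. Suppose that $u^*(s_{j-1},1)\ge g_{j-1}$, so that $c_j\in[0,1]$. Since $\gamma\ge1-\delta_j/2$,
$$(1-\delta_j)/\gamma+\gamma\delta_j^2\le1-\delta_j/2+\delta_j^2\le1.$$
In each row of the table, the reward plus $\gamma$ times the continuation probability is at most 1. Hence all returns lie in $[0,1]$. Equation (9) below, whose proof does not use lateness, gives $u^*(s_j,1)\ge g_j$ and continues the induction.

The states of stages $0,\dots,j-1$ are closed under transitions. The update (3) does not involve $\mu$, and the rates are fixed in advance. The iterates on these states are therefore independent of $U_j,\dots,U_n$.

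**Lemma 4 (First Delay).** *For any rates $\alpha_i\ge0$, we have $u_k(s_0,1)\le1-\xi/8$ as long as $\sum_{i<k}\alpha_i\le H/8$.*

*Proof.* Let $p_o=\beta(s_0,o)(1-\pi(s_0,o))$ and $D=q(s_0,1)-q(s_0,2)$. The Bellman equations give
$$D=\frac{1/H}{1-\gamma+\gamma(p_1+p_2)},\qquad u(s_0,1)=1-Hp_1D.$$
As $p_1+p_2\le1$, we have $D\ge1/H$ at every iteration. Thus $\vartheta(s_0,2)\ge0$ and $\pi(s_0,1)\ge1/2$ throughout, which gives $p_2\ge1/4$ and $D\le4/H$.

By (5), $\vartheta(s_0,1)$ decreases by at most $8\alpha_i/H$ at step $i$. It is therefore at least $-1$ in the stated range, where $p_1\ge\sigma(-1)\xi/2\ge\xi/8$. ∎

**Lemma 5 (One Decision).** *Let $o,\bar o$ be the two options, $\delta\in(0,1)$, and the schedule admissible. Suppose that for all $k$,*
$$q_k(s,o)=\delta W_k+(1-\delta)u_k(s,o),\qquad q_k(s,\bar o)=Y_k.$$
*Write $z_k=\vartheta_k(s,o)$, $p_k=\sigma(z_k)\pi_k(s,\bar o)$ and $\lambda_k=p_k/(p_k+\delta(1-p_k))$. Then:*

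1. *$u_k(s,o)=W_k+\lambda_k(Y_k-W_k)$ and $\lambda_k\le e^{z_k}/\delta$.*
2. *Both $\Delta_k(s,o)$ and $z_{k+1}-z_k$ have the sign of $Y_k-W_k$, and*
$$|z_{k+1}-z_k|\ge\tfrac12\alpha_k\xi\delta(1+e^{z_k})|Y_k-W_k|.$$
3. *If $Y_k-W_k$ has a positive limit, then $\lambda_k$ has a limit that is at least $1-\delta$.*

*Proof.* Put $N_k=p_k+\delta(1-p_k)\in[\delta,1]$. Solving $u_k=(1-p_k)q_k(s,o)+p_kY_k$ gives part 1, together with
$$\Delta_k(s,o)=(\delta/N_k)(Y_k-W_k).$$
Part 2 follows from (3) and $\pi_k\ge\xi/2$. In part 3, $z_k\to\infty$, and eventually $\pi_k(s,\bar o)=1-\xi/2\ge1/2$. So $\lim\lambda_k\ge1/(1+\delta)$. ∎

**Lemma 6 (One Stage).** *Write $\delta=\delta_j\in[2/H,1/14]$, $g=g_{j-1}$ and $h=\xi\delta^3g/8$. Condition on the earlier stages. Suppose that $s_{j-1}$ is $(g,T)$-late and $\alpha T\ge h^{-3}$. Then, with probability at least $1-3/T$, the state $s_j$ is $((1-7\delta)g,T')$-late, where $T'=\mathrm{tow}(\lceil T/4\rceil)$.*

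*Proof.* Note that $1/h>2\cdot10^4$, $\gamma^2\ge1-\delta$ and $T'\ge e^T$. Put
$$b_k=\gamma u_k(s_{j-1},1),\qquad \Gamma=\gamma g,\qquad c=c_j.$$
By Lemmas 1 and 3, $b_k$ increases to $b^*=\gamma u^*(s_{j-1},1)$. The threshold $c$ is uniform on an interval of length $\delta\Gamma$, and
$$b^*-c\ge(1-2\delta)\Gamma,\qquad\qquad c-b_k\ge\delta\Gamma\quad\text{if }t_k\le T.\tag{6}$$

Lemma 5 applies to $(m_j,2)$ with $c$ and $b_k$ in the roles of $W_k$ and $Y_k$. Call this pair's logit $y_k$ and its weight $w_k$. Then
$$u_k(m_j,2)=(1-w_k)c+w_kb_k.$$
Lemma 5 also applies to $(s_j,1)$, whose logit we call $x_k$, with
$$W_k=\gamma\big((1-\delta)c+\delta b_k\big),\qquad Y_k=\gamma\big((1-w_k)c+w_kb_k\big).\tag{7}$$
So $x_k$ is driven by the product
$$E_k:=Y_k-W_k=\gamma\,(c-b_k)(\delta-w_k).\tag{8}$$

*Step 1: the limit.* Since $b^*>c$, Lemma 5(3) gives $\lim w_k\ge1-\delta$. By (6) and (8), $\lim E_k\ge\gamma(1-2\delta)^2\Gamma>0$. Let $W^*=\lim W_k$. A second use of Lemma 5(3) gives
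$$u^*(s_j,1)\ge W^*+(1-\delta)(1-2\delta)^2\gamma^2g\ge W^*+(1-6\delta)g.\tag{9}$$

*Step 2: separation from the threshold.* The sequence $b_k$ does not depend on $c$. The probability that $|b_k-c|<\delta\Gamma/k^2$ for some $k>T$ is thus at most $\sum_{k>T}2/k^2\le3/T$. Assume this does not happen. Together with (6) and $t_k\le k$, this gives
$$|b_k-c|\ge\delta\Gamma/k^2\qquad\text{for all }k\ge1.\tag{10}$$
Let $K$ be the first index with $b_K>c$. Then $t_K>T$, and $b_k<c$ for all $k<K$.

*Step 3: the threshold state settles.* For $k<K$ the logit $y_k$ decreases. Also $\pi_0(m_j,1)=1/2$ and $\pi_k(m_j,1)=\xi/2$ for $1\le k\le K$. Hence $w_0\ge w_1\ge\dots\ge w_K$.

Let $\Lambda=h^{-1}\ln(1/h)$, and let $k_1$ be the first index with $\alpha t_{k_1}\ge\Lambda$. Then $\alpha t_{k_1}\le\Lambda+1\le\alpha T$, so $1\le k_1<K$. By Lemma 5(2) and (6), $y_k$ falls by at least $\alpha_kh$ at each step before $k_1$. Thus $y_{k_1}\le\ln h$, and
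$$w_k\le h/\delta\le\delta/2\qquad\text{for }k_1\le k\le K.\tag{11}$$

For $k<K$, $E_k$ has the sign of $\delta-w_k$. It is therefore negative only on an initial segment, during which $x_k\le0$. By (5), $x_{k_1}\ge-2(\Lambda+1)$.

Now let $k_1\le k\le K$. By (8) and (11), the increment $x_{k+1}-x_k$ is positive for $k<K$ and negative for $k=K$. Lemma 5(2) and $\gamma^2\ge1/2$ give
$$|x_{k+1}-x_k|\ge\alpha_kh\,(1+e^{x_k})\,\frac{|c-b_k|}{\delta\Gamma}.\tag{12}$$

*Step 4: the logit grows to a tower.* Put $\zeta=\alpha h$. Starting at $k_1$, divide the iterations into consecutive blocks. Each block ends as soon as its clock length reaches 1, so its clock length is less than 2. By (6) and (12), a block that ends by clock $T$ takes the logit from $x$ to at least $x+\zeta(1+e^x)$.

At most $2(\Lambda+1)/\zeta+1$ of these blocks start with $x<0$. For each integer $i\ge0$, at most $e^{-i}/\zeta+1$ start with $x\in[i,i+1)$. Summing, at most $(2\Lambda+5)/\zeta$ start with $x<1/\zeta$. The logit therefore reaches $1/\zeta$ by clock
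$$\frac{\Lambda+1}{\alpha}+\frac{2(2\Lambda+5)}{\alpha h}\le\frac{h^{-3}}{4\alpha}\le\frac T4.$$

For $x\ge1/\zeta$ we have $\zeta e^x\ge e^x/x\ge2\cdot2^{x/2}$. Each further block thus takes $x/2$ to at least $2^{x/2}$. Another $\lceil T/4\rceil$ blocks end by clock $T$. They bring us to an index $k_2<K$ with
$$x_{k_2}\ge\max\{2T',1/\zeta\},\qquad k_2+1\le e^T\le T'.$$

*Step 5: the overshoot.* We claim that $x_k\ge\max\{2T',1/\zeta,k+1\}$ for $k_2\le k\le K$. This holds at $k_2$. Whenever it holds at $k\le K$, (10), (12) and admissibility give
$$|x_{k+1}-x_k|\ge\frac{\zeta e^{x_k}}{(k+1)^3}\ge\frac{e^{x_k}}{x_k^4}\ge3x_k.$$
For $k<K$ the increment is positive, so the claim passes to $k+1$. At $k=K$ it is negative, so
$$x_{K+1}\le-2x_K\le-4T'.$$

*Step 6: slow recovery.* By (5) and induction, $x_k\le-2T'$ whenever $k\ge K+1$ and $t_k\le t_{K+1}+T'$. For such $k$, Lemma 5(1), $W_k\le W^*$ and $|E_k|\le1$ give
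$$u_k(s_j,1)\le W^*+e^{-2T'}/\delta\le W^*+\delta g.$$
The last inequality uses $e^{-2T'}\le1/T\le h\le\delta^2g$. By Lemma 1, the same bound holds for all earlier $k$. Comparing with (9) proves the lemma. ∎

**Completing the proof.** Let $T_0=H/(8\alpha)$, $T_j=\mathrm{tow}(\lceil T_{j-1}/4\rceil)$ and $h_j=\xi\delta_j^3g_{j-1}/8$. By Lemma 4, $s_0$ is $(g_0,T_0)$-late. We check that $\alpha T_{j-1}\ge h_j^{-3}$ when $H\ge10^{17}\xi^{-6}$.

- For $j=1$, we have $h_1^{-3}=(64\cdot14^3)^3\xi^{-6}\le H/8=\alpha T_0$.
- For $j=2$, we have $h_2^{-3}=4096H^9\xi^{-6}\le H^{10}$, while $\alpha T_1\ge\alpha e^{T_0}\ge\alpha T_0^{20}\ge(H/8)^{20}\ge H^{10}$.
- At each later stage $h_j^{-3}$ grows by the factor $(1-14/H)^{-3}\le8$, while $T_j\ge e^{T_{j-1}}\ge8T_{j-1}$.

By Lemma 6, $s_n$ is $(g_n,T_n)$-late except with probability at most $\sum_{j\ge0}3/T_j\le6/T_0\le48/H$. Here
$$g_n=\frac\xi{16}\Big(1-\frac{14}H\Big)^{n-1}\ge\frac\xi{16}e^{-15(n-1)/H}.$$

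Finally, $T_j\ge4\,\mathrm{wow}(j)+4$ by induction. Indeed, this bound gives $T_{j+1}\ge\max\{20,2^{\mathrm{wow}(j+1)}\}$, and $\max\{20,2^i\}\ge4i+4$ for every integer $i\ge0$. Since $t_k\le k$, the theorem follows. ∎

**Remark (moderate discounts).** Lemma 6 needs only $H\ge28$. For such $H$, take every $\delta_j=2/H$ and $g_0=1/4$. Replace $s_0$ by a state in which actions 1 and 2 end the episode with rewards 0 and 1. Initialize $\vartheta_0(s_0,1)=-3B$, where $B=h_1^{-3}$ depends only on $H$ and $\xi$.

By (5), $u_k(s_0,1)\le e^{-B}$ while $\alpha t_k\le B$, whereas $u^*(s_0,1)\ge1/2$. So $s_0$ is $(1/4,B/\alpha)$-late. The same induction gives $\mathrm{err}_k\ge\frac14(1-14/H)^n$ for all $k\le\mathrm{wow}(n)$, with probability at least $1-6/B$.

### Proof Of Bounded Steps Theorem

*Part 1.* Here $u^*=q^*=v^*$. So $u^*$ is the fixed point of every evaluation operator.

*Part 2.* Let $L$ bound the steps, and let $q^*(s,\cdot)$ be nonconstant. Every distribution in $\Pi$ has full support, so there are options with $a^*(s,o^-)<0<a^*(s,o^+)$.

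Suppose $\sum_k\alpha_k=\infty$. By Lemmas 1 and 3, $a_k\to a^*$. Put $z_k=\vartheta_k(s,o^-)$. Since $\pi_k\ge\xi/|\mathcal O|$, there is $\eta>0$ such that, for all large $k$,
$$\eta\alpha_ke^{z_k}\le z_{k+1}-z_k\le L.$$
Hence
$$\eta\alpha_k\le(z_{k+1}-z_k)e^{-z_k}\le e^L\int_{z_k}^{z_{k+1}}e^{-z}\,dz.$$
The right side is summable, which is a contradiction. So $A=\sum_k\alpha_k<\infty$.

A step from a positive logit lands above $-L$. A step from a nonpositive logit obeys (5). Thus every logit stays at least $-L-2A$. By Lemma 1, at the pair $(s,o^+)$,
$$u_k\le(1-\beta_k)q^*+\beta_kv^*=u^*-\beta_ka^*.$$
Therefore $\mathrm{err}_k\ge\sigma(-L-2A)\,a^*(s,o^+)>0$ for all $k$.

*Part 3.* Take the state $s_0$ from the table. Add a state $m$ in which actions 1 and 2 end the episode with rewards 1 and 0. For $z_k=\vartheta_k(m,2)$ we have $\Delta_k=1$, so
$$\alpha_k(1+\xi e^{z_k}/2)\le z_{k+1}-z_k\le1.$$
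The same integral comparison gives
$$\sum_k\alpha_k\le e\int_0^\infty\frac{dz}{1+\xi e^z/2}=e\ln(1+2/\xi)\le H/8.$$
Lemma 4 then applies at every iteration. ∎

### Proof Of Joint Natural Gradient Theorem

Differentiating $u(s,o)=\sum_{o'}\kappa(o'|s,o)q(s,o')$, unrolling, and subtracting the baseline $u(s,o)$ gives
$$\nabla\rho=\sum_{s,o,o'}\mu\,\kappa\,\nabla\ln\kappa\,\big(q(s,o')-u(s,o)\big).$$
It suffices to show that $z=(-a,a)$ satisfies $z^\top\nabla\ln\kappa=q(s,o')-u(s,o)$.

Suppress $s$, and let $\partial_z$ denote the derivative along $z$. Since $\sum_o\pi(o)a(o)=0$, we have $\partial_z\ln\pi(o')=a(o')$. Hence
$$\partial_z\ln\big(\beta(o)\pi(o')\big)=-(1-\beta(o))a(o)+a(o')=q(o')-u(o),$$
$$\partial_z\ln(1-\beta(o))=\beta(o)a(o)=q(o)-u(o).$$
The first line settles $o'\ne o$. For $o'=o$, both summands of $\kappa$ have logarithmic derivative $q(o)-u(o)$, and therefore so does their sum.

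For uniqueness, suppose $G_{\vartheta,\omega}z=0$. Then $\partial_z\ln\kappa=0$ everywhere, so
$$(1-\beta(o))z_\vartheta(o)+\partial_z\ln\pi(o')=0\qquad\text{for }o\ne o'.$$
With at least three options, any two choices of $o'$ have a common $o$ different from both. So $\partial_z\ln\pi$ is constant. Its mean under $\pi$ is zero, so it vanishes, and $z_\vartheta=0$. ∎

### Proof Of Proposition 1

*Part 1.* Fix a pair $(s,o)$ and let
$$Z_k=\tfrac12e^{\alpha\sum_{j<k}q_j}+\tfrac12e^{\alpha\sum_{j<k}v_j}.$$
Then $\beta_k$ is the second term's share of $Z_k$. By Jensen's inequality and Lemma 1,
$$Z_j/Z_{j+1}=(1-\beta_{j+1})e^{-\alpha q_j}+\beta_{j+1}e^{-\alpha v_j}\ge e^{-\alpha u_{j+1}}.$$
Multiplying over $j<k$ gives
$$\sum_{j=1}^ku_j\ge\max\Big\{\sum_{j<k}q_j,\sum_{j<k}v_j\Big\}-\frac{\ln2}{\alpha}.$$
Let $\bar u=\frac1k\sum_{j<k}u_j$. The left side is at most $k\bar u+1$. Lemma 1 also gives $\sum_{j<k}v_j\ge\max_{p\in\Pi}p\cdot\sum_{j<k}q_j(s,\cdot)-1$. Hence
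$$\bar u\ge\mathcal B\bar u-(2+\alpha^{-1}\ln2)/k.$$
The claim follows from contraction and $\bar u\le u_k\le u^*$.

*Part 2.* Let $F(x)=2x+2\sinh x$. Then $F$ is odd, $F'=1/(\sigma(1-\sigma))$ and $|(\ln F')'|\le1$. A vanilla step changes each logit by at most $1/4$. By the mean value theorem,
$$\tfrac12\alpha\mu_k|a_k|\le|F(\vartheta_{k+1})-F(\vartheta_k)|\le2.$$
In particular $|F(\vartheta_k)|\le2k$. Also $F(\ln(1/\nu))\le3/\nu$. If $k\ge1/\nu$ and (4) holds, then
$$(k'-k-1)\,\alpha\underline\mu\nu/2<2(k+1)+3/\nu\le6k.$$
This forces $k'<Rk$, where $R=\lceil14/(\alpha\underline\mu\nu)\rceil$. So the first alternative of Lemma 2 holds for $k'=Rk$. Starting from $k=R$ and repeating $J$ times gives error at most $\epsilon$ at iteration $R^{J+1}$. ∎
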